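# The Complexity of Distinguishing Markov Random Fields with Few Hidden Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bogdanov, Mossel and Vadhan proved that, unless NP = RP, two Markov random fields of degree 3 cannot be told apart efficiently, either from their descriptions or with the help of samples. Their models have hard constraints and hide every node but one. If the weights are positive constants and nothing is hidden, the problem with samples is easy.

We determine how many hidden nodes make it hard. For binary models of degree 3 on $n$ nodes, with weights from a suitable fixed finite set of positive numbers, we show the following.

- Deciding which of two given models generates the samples takes polynomial time with $O(\log n)$ hidden nodes. For every bound $\omega(\log n)$ on their number, it has no randomized polynomial-time algorithm unless NP = RP. Under the same assumption, efficient algorithms need $2^{\Omega(k)}$ samples when $k$ nodes are hidden, even where one sample suffices statistically.
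- Deciding whether two models are statistically close or far is complete for randomized polynomial time with parallel NP queries, under randomized many-one reductions. This holds even for fully observed models that differ on a single edge.

We also show that the version of the first problem for efficiently samplable models, previously known to be hard under a cryptographic assumption, is hard unless NP = RP.

## 1 Introduction

This paper asks how much of a Markov random field must be hidden before it becomes hard to recognize the field from its samples.

When all nodes are observed and the degrees and interaction strengths are bounded, the model can be reconstructed in polynomial time under mild non-degeneracy conditions [2, 3]. Bogdanov, Mossel and Vadhan [1] showed that with hidden nodes even the choice between two given models is hard unless NP = RP. Their instances are far from the tractable case in two respects: some weights are zero, and only one node is observed.

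Later work obtained hardness without hidden nodes by using strong interactions or large degrees. Bezáková et al. [5] and Blanca et al. [6] proved that identity testing for Ising models of degree $d$ and interaction strength $\beta$ is hard when $|\beta|d=\omega(\log n)$. It is easy when $|\beta|d=O(\log n)$. Identity testing is also hard for constant $\beta$ and $d$ if the samples may come from an arbitrary distribution [7]. With hidden nodes, Bresler, Koehler and Moitra [4] derived a lower bound for learning from sparse parity with noise, but that bound is polynomial for constant degree.

For the problem without samples, Bhattacharyya et al. [8] proved that the statistical distance between Ising models is hard to approximate. Feng, Liu and Yang [9] showed this for additive error on bounded-degree graphs beyond the uniqueness threshold. These results rule out efficient algorithms but do not identify the complexity class of the problem.

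Here the degree and the weights are fixed once and for all. We show that any superlogarithmic number of hidden nodes makes the problem with samples hard, and that a logarithmic number does not. We also classify the problem without samples.

### 1.1 Definitions and Main Results

A *model* $M$ over $\Sigma^n$ is a graph on $n$ nodes with a weight function $w_e:\Sigma^2\to\mathbb Q^{\ge0}$ on each edge. Its Markov random field is the distribution

$$\mu_M(a)=\frac1{Z_M}\prod_{(u,v)}w_{(u,v)}(a_u,a_v),$$

where the normalizing constant $Z_M$ is assumed to be nonzero. For a set $V$ of *revealed* nodes, $\mu_{M|V}$ is the marginal on $V$. The other nodes are *hidden*. We write sd for statistical (total variation) distance.

A model is *$W$-soft* if every weight function is positive and its values differ by a factor of at most $W$. For a finite set $\mathcal W$ of positive weight functions on $\{0,1\}^2$, a *$\mathcal W$-model* is a model whose weight functions all belong to $\mathcal W$. Such models are $W$-soft for a constant $W$.

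The following two problems were introduced in [1]. In both, $\mu_b$ stands for $\mu_{M_b|V}$.

**Problem $d$DIST**

INPUT: Models $M_0,M_1$ over $\Sigma^n$ of degree at most $d$, and a set $V$.

YES INSTANCES: $\mathrm{sd}(\mu_0,\mu_1)\le1/3$.

NO INSTANCES: $\mathrm{sd}(\mu_0,\mu_1)\ge2/3$.

**Problem $d$SAMP**

INPUT: As for $d$DIST.

PROMISE: $\mathrm{sd}(\mu_0,\mu_1)\ge1/3$.

PROBLEM: Given independent samples from $\mu_b$ for an unknown $b\in\{0,1\}$, output $b$ with probability greater than $2/3$.

Let $\mathrm P^{\mathrm{NP}}_{\|}$ be the class of languages decidable in polynomial time with one round of parallel NP queries. Let $\mathrm{prBPP}^{\mathrm{NP}}_{\|}$ be the corresponding class of promise problems for randomized algorithms with bounded error.

We construct a finite set $\mathcal W$ of positive rational weight functions and a constant $c>0$ for which the next two theorems hold. They strengthen Theorems 1 and 2 of [1], respectively. The second is our main result.

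**Theorem 1.** *3DIST is $\mathrm P^{\mathrm{NP}}_{\|}$-hard under deterministic many-one reductions and $\mathrm{prBPP}^{\mathrm{NP}}_{\|}$-complete under randomized many-one reductions. This holds even for $\mathcal W$-models that have no hidden nodes and differ in the weight function of one edge.*

**Theorem 2.** *Let $k(n)\to\infty$. Consider 3SAMP for pairs of $\mathcal W$-models on a common graph, with at most $k(n)$ hidden nodes and $\mathrm{sd}(\mu_0,\mu_1)\ge0.99$. If a randomized polynomial-time algorithm solves this problem using at most $2^{ck(n)}$ samples for all large $n$, then* NP = RP.

*In particular, if $k(n)=\omega(\log n)$, the problem has no randomized polynomial-time algorithm unless* NP = RP.

The same lower bound holds for identity testing, since testing the samples against $\mu_0$ solves the problem.

Both theorems have converses, proved in Appendix A. For fixed $d$, $\Sigma$ and $W$, the problem $d$SAMP on $W$-soft models with $k$ hidden nodes can be solved in $2^{O(k)}$ times polynomial time. So $\omega(\log n)$ cannot be replaced by $O(\log n)$, and the exponent $ck$ is optimal up to a constant factor when $k\ge\log n$. Also, $d$DIST lies in $\mathrm{prBPP}^{\mathrm{NP}}_{\|}$ for arbitrary weights and hidden sets.

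The difficulty in Theorem 2 is that a change to a small hidden part of a soft model ordinarily shows in the statistics of its revealed neighbors. We avoid this with a gadget that we call a *switch*. It has $O(m)$ nodes and $m$ neighbors. It has no effect at all when few of the neighbors equal 1, and it multiplies the weight by $2^{\Omega(m)}$ when most of them do.

The revealed part of our models guesses an assignment to a circuit and checks it. A large revealed switch raises the probability of a correct guess to about $2^{-m/8}$. A small hidden switch then makes the correct guess dominant in exactly one of the two models. The other model stays easy to sample, and naming it gives away a bit of the satisfying assignment.

Several ingredients are borrowed. Extracting a bit of a witness by feeding simulated samples to the distinguisher is the strategy of [1]. Setting an easily sampled phase against a hard one, and tuning their relative weight, is the strategy of [5, 6]. Fault-tolerant circuits [12, 13] were encoded in Gibbs distributions by Crosson, Bacon and Brown [14]. Theorem 1 adapts to soft models the simulation of parallel NP queries by postselection [10]; see [11] for a recent use of postselection in Ising models.

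## 2 Rewarding Satisfying Assignments with a Soft Markov Random Field

This section constructs the switch and a soft model that guesses and checks an assignment. We use the same letter for a node and its value. Polynomial-time sampling is understood up to an exponentially small rounding error.

We need two standard constructions, both computable in polynomial time.

- *Expanders* (see [17], and take powers). For every $\lambda>0$ there is a $\Delta$ such that for every $N$ there is a $\Delta$-regular multigraph on $N$ vertices whose nontrivial normalized eigenvalues have absolute value at most $\lambda$.
- *Expander codes* [16]. There is a constant $\delta\in(0,1/20]$ such that for every large $m$ there is a matrix $H$ over $\mathbb F_2$ with $m$ columns, $O(m)$ rows and $O(m)$ ones, whose kernel has dimension at least $m/2$ and minimum distance greater than $\delta m$. (To get every length, take codes of rate at least $3/4$ on the double covers of the expanders above, and add $O(1)$ coordinates that are forced to be zero.)

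The constant $\delta$ is fixed from now on.

A *noisy circuit* with rational error parameter $\varepsilon\in(0,1/2)$ is a model built by adding pieces of the following kinds, one at a time.

- A *coin* is a new isolated node.
- A *unary gate* for $f:\{0,1\}\to\{0,1\}$ is a new node $v$ joined to an existing node $p$. The weight is $1-\varepsilon$ if $v=f(p)$ and $\varepsilon$ otherwise. If $f$ is the identity, $v$ is a *copy* of $p$.
- An *AND gate* consists of copies $a,b$ of two existing nodes, a node $r$, and a copy of $r$ that serves as the output. The nodes $a,b,r$ form a triangle with weights
$$w(a,r)=\varepsilon^{r(3-4a)},\qquad w(b,r)=\varepsilon^{r(3-4b)},\qquad w(a,b)=\frac1{1+\varepsilon^{6-4a-4b}}.$$

For fixed $a,b$, the product of the triangle weights is a probability distribution on $r$, under which $r\ne a\wedge b$ with probability at most $\varepsilon^2$. Thus the weights of each gate define a conditional distribution of its new nodes given its inputs. The Markov random field is therefore obtained by tossing the coins and running the circuit forward. We attach at most two further edges to each coin or gate output, using trees of copies for larger fan-out. So the degree is at most 3.

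We regard each gate as an independent random function from the values of its inputs to the values of its new nodes. The gate is *faulty* if its output is wrong for some input values. Faults are independent, and each has probability at most $16\varepsilon$.

**Lemma 1 (switch).** *There are constants $C_0,m_0$ and a polynomial-time construction that, for $m\ge m_0$, gives a model of degree 3 with $m$ ports of degree one and at most $C_0m$ interior nodes. Its weight functions come from a fixed finite set of positive rational functions, and the edge at a port has weight 1 whenever the port equals 0.*

*Let $g(x)$ be the total weight of the assignments in which the ports equal $x\in\{0,1\}^m$, normalized so that $g(0)=1$. Write $|x|$ for the number of ones in $x$.*

1. *If $|x|\le\delta m$, then $g(x)=1$, and the conditional distribution of the interior given $x$ can be sampled in polynomial time.*
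2. *If $|x|\ge(1-\delta)m$, then $g(x)\ge2^{m/4}$.*
3. *Changing a port from 0 to 1 multiplies $g$ by a factor in $[1,2]$. In particular, $1\le g\le2^m$.*

We arrange that $g(x)$ is a weighted count of the codewords of an expander code that are supported inside $x$. A small set supports only the zero codeword, and a large set supports exponentially many. This uses the familiar link between codes and limited independence [21]. Exact equality in part 1 requires an XOR gate whose noise does not depend on its inputs. We obtain one from a soft variant of the parity gadget of Cai, Fürer and Immerman [15].

*Proof.* In this proof, interior nodes take values $\pm1$ unless stated otherwise.

*An XOR gate.* Let $K=\{\sigma\in\{\pm1\}^3:\sigma_1\sigma_2\sigma_3=1\}$. Take nodes $y_i,y_i^+,y_i^-$ for $i=1,2,3$, and a $\{0,1\}$-valued node $a_\sigma$ for each $\sigma\in K$. For rational parameters $\eta>0$ and $\Lambda>1$, add the following edges.

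- Join $y_i$ to $y_i^+$ and to $y_i^-$, with weight 1 for equal values and $\eta$ otherwise.
- Join $a_\sigma$ to $y_i^{\sigma_i}$ for each $i$. The weight is 1 if $a_\sigma=0$. If $a_\sigma=1$, it is $\Lambda$ when $y_i^{\sigma_i}=\sigma_i$ and $\Lambda^{-3}$ otherwise.

The nodes $y_i$ have degree 2 and the ten others have degree 3. Let $Q(y_1,y_2,y_3)$ be the weight summed over those ten nodes.

For $\kappa\in K$, transform an assignment as follows: give $y_i$ the value $\kappa_iy_i$, give $y_i^{\kappa_ie}$ the value $\kappa_iy_i^e$ for $e=\pm$, and give $a_{\kappa\sigma}$ the value $a_\sigma$. This bijection preserves the weight. Hence $Q$ depends only on $y_1y_2y_3$, so it is proportional to $1+\rho'y_1y_2y_3$ for some $\rho'$.

As $\eta\to0$, the value $Q(y)$ tends to
$$(1+\Lambda^3)(1+\Lambda^{-5})^3\ \text{ for }y\in K,\qquad (1+\Lambda^{-1})^3(1+\Lambda^{-9})\ \text{ for }y\notin K.$$
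So $\rho'$ can be made arbitrarily close to 1. Let $y_1,y_2$ be copies of two existing nodes, and let the output be a copy of $y_3$. The resulting gate has degree 3, and its total weight does not depend on its inputs. In the forward process, $y_3$ equals $y_1y_2$ times an independent *noise sign* of mean $\rho'$. Each copy likewise multiplies its input by an independent noise sign.

*The switch.* Let $H$ be the matrix of an expander code of length $m$. Take a coin $z_r$ for each row. Using $O(m)$ copies and XOR gates, compute for each column $j$ a node
$$u_j=\xi_j\prod_{r:H_{rj}=1}z_r,$$
where $\xi_j$ is a product of noise signs. There are at most $Cm$ noise signs, for an absolute constant $C$. Choose a rational $\rho<1$ with $\rho^{C+1}\ge2^{-1/5}$, and choose the gate parameters so that every noise sign has mean at least $\rho$. Join port $x_j$ to $u_j$ with weight $1+\rho x_ju_j$.

Taking expectations over the forward process gives
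$$g(x)=\mathbb E\prod_{j=1}^m(1+\rho x_ju_j)=\sum_{J\subseteq\operatorname{supp}x}\rho^{|J|}\,\mathbb E\prod_{j\in J}u_j.\tag{1}$$
If the indicator vector of $J$ is not in $\ker H$, some coin occurs an odd number of times and the term vanishes. Otherwise all coins cancel, and the term is at least $\rho^{(C+1)m}\ge2^{-m/5}$.

If $|x|\le\delta m$, only $J=\emptyset$ contributes, so $g(x)=1$. If $|x|\ge(1-\delta)m$, the codewords supported in $x$ form a space of dimension at least $m/2-\delta m\ge0.45m$. This gives part 2. Part 3 holds because all terms of the sum in (1) are nonnegative and $0<1+\rho u_j\le2$.

It remains to sample the interior when $|x|\le\delta m$. The columns of $H$ in $\operatorname{supp}x$ are then linearly independent. So in the forward process the vector $(u_j)_{j\in\operatorname{supp}x}$ is uniform and independent of the noise signs. The port edges reweight only this vector. We may therefore draw the noise signs as usual, and draw these $u_j$ independently with mean $\rho$. We then use Gaussian elimination to draw the coins uniformly among the values consistent with them. This determines every node except the ten inner nodes of each XOR gate, which we draw conditionally on $y_1,y_2,y_3$. □

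Next we make noisy circuits reliable, following von Neumann and Pippenger [12, 13]. A *bundle* of width $\ell$ is a list of $\ell$ nodes. It *carries* the bit $b$ if at most $\delta\ell$ of its nodes differ from $b$.

**Lemma 2 (vote).** *There is a constant $\varepsilon>0$ such that, whenever $\ell/2\le N\le3\ell$, one can construct in polynomial time a noisy circuit with $N$ inputs, $O(\ell)$ gates and an output bundle of width $\ell$, with the following property. There is a failure event, of probability at most $2^{-10\ell}$, that depends only on the faults of these gates. Outside this event, if at least $3/5$ of the inputs equal $b$, the output carries $b$.*

*Each input is read through one edge, and may first be negated or replaced by a constant.*

*Proof.* Place the inputs on the vertices of an expander with $150\lambda^2\le\delta/2$. Output $j$ is the majority of the $\Delta$ neighbors of vertex $j\bmod N$.

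Suppose that a fraction $\alpha\le2/5$ of the inputs differ from $b$. Let $\alpha_v$ be the corresponding fraction among the neighbors of $v$. The eigenvalue bound gives $\sum_v(\alpha_v-\alpha)^2\le\lambda^2N/4$, so at most $25\lambda^2N$ vertices have $\alpha_v\ge1/2$. Each vertex serves at most two outputs. Without faults, therefore, at most $150\lambda^2\ell\le\delta\ell/2$ outputs are wrong.

Pass each input through a unary gate and distribute it by a tree of copies. Compute each majority by its own circuit of constant size. This uses at most $C_1\ell$ gates for a constant $C_1$, and each gate affects at most $2\Delta$ outputs. Declare failure if more than $\delta\ell/(4\Delta)$ gates are faulty. This has probability at most $2^{C_1\ell}(16\varepsilon)^{\delta\ell/(4\Delta)}$, which is at most $2^{-10\ell}$ for a small enough constant $\varepsilon$. □

A vote can copy or negate the bit carried by a bundle, and it can double or halve the width. Since $\frac23(1-\delta)\ge\frac35$, a vote on three bundles of equal width carries $b$ whenever two of them do, unless it fails. Making the third bundle constant gives AND and OR. So votes can evaluate any Boolean circuit.

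For powers of two $m<L$, a *funnel* is a chain of halving votes from width $L$ to width $m$. It *fails* if one of its votes fails. This has probability at most $2^{1-10m}$ and is independent of everything upstream.

**Lemma 3 (guess and check).** *Let $s$ be large, and let $L$ be the least power of two with $L\ge16s$. Given a Boolean circuit $\Psi$ with $s$ inputs and at most $s^2$ gates and outputs, one can construct in polynomial time a noisy circuit, with the constant $\varepsilon$ of Lemma 2, that has a bundle of $L$ nodes of degree one for each output of $\Psi$. There are an event $F$ and a random string $X\in\{0,1\}^s$, defined outside $F$, such that:*

1. $\Pr[F]\le2^{-5L}$.
2. *Outside $F$, the bundles carry the outputs of $\Psi(X)$.*
3. *For every $x$, we have $4^{-s}/2\le\Pr[\neg F,\ X=x]\le(3/4)^s$.*

*Proof.* We first generate a bundle that carries a random bit, with a very small probability of carrying neither value.

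A *seed* is a coin followed by doubling votes up to width $L$. It carries each given bit with probability at least $\frac12(1-\sum_{\ell\ge2}2^{-10\ell})\ge0.49$. Let $Y_0$ be a seed. For $0\le r<10L$, let $Y_{r+1}$ be the width-$L$ output of a vote on $Y_r$, listed twice, and a fresh seed.

Suppose that this vote does not fail. If $Y_r$ carries $b$, then so does $Y_{r+1}$. Also, whatever $Y_r$ is, if the fresh seed carries the majority value $b$ of $Y_r$ (with ties broken towards 0), then at least a fraction $(2-\delta)/3\ge3/5$ of the inputs equal $b$. In that case too, $Y_{r+1}$ carries $b$. The seed has this property with probability at least $0.49$, conditionally on the past.

It follows that $Y_{10L}$ carries neither bit with probability at most
$$0.51^{10L}+10L\cdot2^{-10L}\le2^{-8L}.$$
It carries each given bit with probability at least $0.49-10L\cdot2^{-10L}\ge1/4$, and hence with probability at most $3/4$.

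Take $s$ independent such bundles and evaluate $\Psi$ on them by votes of width $L$, with a separate final vote for each output. Let $F$ be the event that an input bundle carries neither bit or that a vote in the evaluation fails. Then $\Pr[F]\le s2^{-8L}+O(s^2)2^{-10L}\le2^{-5L}$. Let $X$ consist of the bits carried by the input bundles. Part 2 is immediate. Part 3 follows from the independence of the input bundles and from $2^{-5L}\le4^{-s}/2$. □

## 3 Hardness of 3DIST and 3SAMP for Soft Models

To *attach* a switch to a bundle, we identify its ports with the nodes of the bundle. This raises their degrees by one. After the interior is summed out, the effect is to reweight the forward process by $g$.

Throughout this section, $\Pr$ and $\mathbb E$ refer to the forward process before reweighting. The *mass* of an event $E$ under a reweighting $R$ is $\mathbb E[R\mathbf 1_E]$.

The set $\mathcal W$ consists of the weight functions used in Lemmas 1–3, the constant function 1, and the two functions at the end of the next proof.

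*Proof (of Theorem 1).* Fix a language in $\mathrm P^{\mathrm{NP}}_{\|}$. From an input we can compute circuits $\Phi_1,\dots,\Phi_q$ and $T$ such that the input is in the language exactly when $T(\beta_1,\dots,\beta_q)=1$. Here $\beta_j$ indicates whether $\Phi_j$ is satisfiable. By adding unused inputs, we may assume that each $\Phi_j$ has $s$ inputs, where $s$ is large and exceeds $q$ and all the gate counts.

Apply Lemma 3 separately to each $\Phi_j$, with failure event $F_j$ and output bundle $A_j$. Attach a switch with $L$ ports to each $A_j$. Evaluate $T$ on $A_1,\dots,A_q$ by votes, and funnel the result down to a single node $o$. The degree is at most 3.

The reweighting is $\prod_jg(A_j)$. Under it, the $q$ parts stay independent, and the faults downstream of the bundles $A_j$ keep their distribution. Consider the $j$th part.

- If $\beta_j=0$, then $A_j$ carries 0 outside $F_j$. The mass of $F_j$ is at most $2^L2^{-5L}$, and the total mass is at least 1.
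- If $\beta_j=1$, the event that $F_j$ does not occur and the guess satisfies $\Phi_j$ has mass at least $2^{L/4}4^{-s}/2\ge4^s/2$. Its complement has mass at most $1+2^{-4L}\le2$.

In both cases $A_j$ carries $\beta_j$, except with reweighted probability at most $4^{1-s}$. Hence $o=T(\beta_1,\dots,\beta_q)$ except with probability at most
$$s4^{1-s}+O(s)2^{-10L}+2^{-9}\le0.01.$$

Add a leaf $z$ adjacent to $o$, whose edge weight is a conditional distribution of $z$ given $o$. In $M_0$, let $z=1$ with probability $0.1$ for both values of $o$. In $M_1$, let $z=1$ with probability $0.1$ if $o=1$ and with probability $0.9$ if $o=0$. Reveal all nodes.

The nodes other than $z$ have the same distribution in both models. So the distance is $0.8$ times the probability that $o=0$. It is at most $0.008$ for inputs in the language and at least $0.79$ for all others.

For a problem in $\mathrm{prBPP}^{\mathrm{NP}}_{\|}$, draw the random string of its algorithm and apply this reduction to the resulting deterministic computation. Membership in the class is Theorem 5 in Appendix A. □

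*Proof (of Theorem 2).* Let $c=1/(64C_0)$, and let $D$ be the assumed algorithm. By the theorem of Valiant and Vazirani [18], NP = RP follows if we can find, in randomized polynomial time, the satisfying assignment $x^*$ of any circuit $\Phi$ that has exactly one. By adding inputs that are forced to be 0, we may assume that $\Phi$ has $s$ inputs and $O(s)$ gates, with $s$ large.

*The instances.* The construction has three parameters: a power of two $m$ with $m_0\le m\le s$, an integer $t\in\{0,\dots,L\}$, and an index $i\in\{1,\dots,s\}$.

Apply Lemma 3 to the circuit with the $2s+1$ outputs
$$\Phi(x)\qquad\text{and}\qquad\Phi(x)\wedge[x_j\ne b]\quad(1\le j\le s,\ b\in\{0,1\}).$$
Call the first bundle $A$. Funnel each of the others down to a bundle $S_{j,b}$ of width $m$. This noisy circuit does not depend on $t$ or $i$.

Take a *large switch* with $L$ ports. Attach its first $t$ ports to the first $t$ nodes of $A$. Delete its other ports, which is the same as fixing them to 0. Let $g_t(A)$ be the resulting factor.

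Attach a *small switch* with $m$ ports to each of $S_{i,0}$ and $S_{i,1}$, and write $h$ for the function $g$ of such a switch. In $M_b$, keep the switch on $S_{i,b}$ as it is, and give the port edges of the other small switch the constant weight 1.

Hide the interiors of the two small switches and reveal everything else. Finally, add isolated revealed nodes so that the number of nodes is a fixed polynomial $n=n(s)$, independent of $m,t,i$. We obtain two $\mathcal W$-models on a common graph of degree 3, with at most $2C_0m$ hidden nodes.

Ignoring the isolated nodes, a sample from $\mu_b$ arises in two steps. First, run the noisy circuit reweighted by
$$R_b=g_t(A)\,h(S_{i,b})\ge1.$$
Second, draw the interior of the large switch conditionally on its ports. Let $\nu$ be the distribution obtained from the same two steps without the reweighting. Since $R_b\ge1$, we have $\mu_b\ge\nu/\mathbb E[R_b]$ pointwise. Therefore
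$$\mathrm{sd}(\mu_b,\nu)\le\mathbb E[R_b]-1.\tag{2}$$

*The choice of $t$.* Let $G$ be the event that $F$ does not occur and $X=x^*$. Put
$$\tau=2^{-m/8},\qquad p_t=\mathbb E[g_t(A)\mathbf 1_G].$$
By Lemmas 1 and 3,
$$p_0\le(3/4)^s<\tau,\qquad p_L\ge2^{L/4}4^{-s}/2\ge1,\qquad p_{t+1}\le2p_t.$$
So some $t$ satisfies $\tau\le p_t\le2\tau$. Call such a $t$ *good*. Whether $t$ is good does not depend on $i$.

Fix a good $t$, and let $b=x_i^*$. Outside $F\cup G$, all $2s+1$ bundles from Lemma 3 carry 0, and in particular $g_t(A)=1$.

*The distribution $\mu_b$ is easy to sample.* The function $\Phi(x)\wedge[x_i\ne b]$ is identically zero. So outside $F$ we have $h(S_{i,b})=1$, unless the funnel leading to $S_{i,b}$ fails. That failure is independent of $F$, $G$ and $A$, and $h\le2^m$ always. Hence
$$\mathbb E[R_b]\le2^{L+m}\Pr[F]+(1+p_t)(1+2^m\cdot2^{1-10m})\le1+3\tau.$$
By (2), $\mathrm{sd}(\mu_b,\nu)\le3\tau$.

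Under $\nu$, the bundle $A$ carries 0 except with probability at most $\Pr[F]+p_0\le2\tau$. Consequently
$$\mu_b(A\text{ carries }0)\ge1-5\tau.\tag{3}$$

Consider the following *simulator*. It runs the noisy circuit forward. If $A$ carries 0, it fills in the large switch by part 1 of Lemma 1. Otherwise it fills in the large switch arbitrarily. The simulator takes polynomial time and does not use $x^*$. Allowing an error of $\tau$ for rounding, its output is within distance $6\tau$ of $\mu_b$.

*The distribution $\mu_{1-b}$ is far from $\mu_b$.* On $G$, the bundle $S_{i,1-b}$ carries 1 unless its funnel fails. By part 2 of Lemma 1,
$$\mathbb E[R_{1-b}]\ge p_t\,(1-2^{1-10m})\,2^{m/4}\ge\frac1{2\tau}.$$
The complement of $G$ has mass at most
$$2^{L+m}\Pr[F]+1+2^m\cdot2^{1-10m}\le2.$$
Since $A$ carries 1 on $G$, it follows that $\mu_{1-b}(A\text{ carries }0)\le4\tau$. Together with (3), this gives
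$$\mathrm{sd}(\mu_0,\mu_1)\ge1-9\tau.\tag{4}$$

*The reduction.* For each pair $(m,t)$ we form a candidate assignment. Its $i$th bit is the majority answer in $O(\log s)$ independent runs of $D$ on the instance $(m,t,i)$, with samples supplied by the simulator. Each run is cut off at the time bound of $D$. We output any candidate that satisfies $\Phi$. This takes polynomial time and does not require computing $k(n)$.

To see that the reduction succeeds, let $m$ be the largest power of two that is at most $\min\{s,\ k(n)/(2C_0)\}$, and let $t$ be good. Then $m\to\infty$ as $s\to\infty$. By (4), for large $s$ all the instances $(m,t,i)$ satisfy the conditions of the theorem.

On these instances $D$ uses at most $2^{m/16}$ samples. Indeed, either $m>k(n)/(4C_0)$, in which case $2^{ck(n)}\le2^{m/16}$, or $m>s/2$, in which case $2^{m/16}$ exceeds the running time of $D$. Replacing true samples by simulated ones therefore changes the success probability by at most $6\tau\cdot2^{m/16}=o(1)$.

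Each run thus returns $x_i^*$ with probability at least $0.6$. The candidate for this pair $(m,t)$ equals $x^*$ with probability at least $2/3$. □

*Remark.* The interactions can be made arbitrarily weak at the price of a larger constant degree. That is, for every $W>1$ there is a $d$ such that Theorem 2 holds for $d$SAMP with a finite set of $W$-soft weight functions and a smaller $c$.

To see this, fix an invertible, doubly stochastic, $W$-soft rational $2\times2$ matrix $B$. Write each $w\in\mathcal W$ as an entrywise product of $r$ rational matrices $w_j$ close to the all-ones matrix. For a large constant $r$, the matrices $w_jB^{-1}$ are also close to the all-ones matrix, so they are $W$-soft. Replace each edge by $r$ paths of length two, with weights $w_jB^{-1}$ and $B$. This preserves the distribution of the old nodes. Hide a midpoint exactly when its edge has a hidden endpoint. There are still $O(m)$ hidden nodes. The other edges are the same in both models, and the simulator draws their midpoints conditionally on the endpoints.

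## 4 On efficiently samplable models

In the proof of Theorem 2, the distribution that generates the samples is close to the output of an explicit efficient sampler. We make no such claim for the competing model. Bogdanov, Mossel and Vadhan [1] also considered the case where both models are promised to be samplable.

**Problem EFFSAMP**

INPUT: An instance of $d$SAMP and a size bound, written in unary.

PROMISE: $\mathrm{sd}(\mu_0,\mu_1)\ge1/3$, and each $\mu_{M_b}$ is within distance $2^{-n}$ of the output of some circuit obeying the size bound.

PROBLEM: As for $d$SAMP.

They proved that this problem is hard unless every language with a computational zero-knowledge proof is in BPP. The weaker assumption NP ≠ RP suffices. By Theorem 4 of [1], it is also necessary.

**Theorem 3.** *If EFFSAMP for binary models of degree 3 has a randomized polynomial-time algorithm, then* NP = RP.

Unlike Theorems 1 and 2, this result uses weights that depend on $n$. It also relies on the fact that the sampling circuits are not part of the input.

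*Proof.* Let $\Phi$ have $s$ inputs and a unique satisfying assignment $x^*$, and fix $i$. Build a noisy circuit, without bundles, that tosses $s$ coins $x$, computes $\Phi(x)$ at a node $f$, and computes $x_i\oplus b$ at a node $o$. Let both $f$ and $o$ be unary gates. The number $n$ of nodes does not depend on $b$ or $\varepsilon$, and we set $\varepsilon=2^{-4n}$. Multiply the weight of the edge entering $f$ by $\varepsilon$ when $f=0$. Call the result $M_b$, and reveal only $o$.

The error-free computation on $x^*$ has mass at least $2^{-s}(1-n\varepsilon)\ge2^{-n}$. Every other assignment contains an error or has $f=0$, so together they have mass at most $(n+1)\varepsilon$. Thus $\mu_{M_b}$ is within $2^{-n}$ of a point mass, which a circuit of size $O(n)$ can output.

At that point $o=x_i^*\oplus b$, so the promise holds. Moreover, the constant 0 is within $2^{-n}$ of $\mu_b$ for $b=x_i^*$. As in [1], we answer every request for a sample with 0. The algorithm then returns $x_i^*$ with probability at least $2/3-o(1)$. Repetition recovers $x^*$, and NP = RP follows from [18]. □

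## A Converse theorems

**Theorem 4.** *Fix $d$, $\Sigma$ and $W$. Suppose that $M_0$ and $M_1$ are $W$-soft, and that in each of them the hidden nodes induce connected components of size at most $k$, where $k\ge1$. Then $d$SAMP can be solved with $2^{O(k)}n^2$ samples, in time $2^{O(k)}$ times a polynomial in the input length.*

**Theorem 5.** *For every $d$ and $\Sigma$, the problem $d$DIST is in $\mathrm{prBPP}^{\mathrm{NP}}_{\|}$.*

The first algorithm is a local test of conditional probabilities, in the manner of [2]. The second uses the encoding of weights from the appendix of [1] and the estimator for additive error described in [9].

**Algorithm for SAMP.** For $v\in V$, let $N_v$ be the set of other revealed nodes that are joined to $v$, in either graph, by an edge or by a path whose inner nodes are all hidden. Then $|N_v|\le2d(dk+1)$.

Under $\mu_b$, the conditional probability that $v=a$, given all other revealed nodes, depends only on the pattern $y$ on $N_v$. Call it $\pi_b(v,a,y)$. It can be computed exactly by summing over the assignments to the at most $dk$ hidden nodes in components adjacent to $v$.

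By softness, every node takes every value with probability at least $p=1/(|\Sigma|W^d)$, conditionally on any assignment to any set of other nodes. Hence $\pi_b\ge p$, and every pattern on $N_v$ has probability at least $p^{|N_v|}=2^{-O(k)}$.

*Claim.* Some triple $(v,a,y)$ satisfies $|\pi_0(v,a,y)-\pi_1(v,a,y)|\ge p/(8n)$.

Suppose not. Then all ratios $\pi_0/\pi_1$ and $\pi_1/\pi_0$ are at most $e^{1/(8n)}$. Changing one coordinate of $x\in\Sigma^V$ therefore changes $\mu_0(x)/\mu_1(x)$ by a factor of at most $e^{1/(4n)}$. This ratio is at least 1 for some $x$, so $\mu_0\ge e^{-1/4}\mu_1$ everywhere. Thus $\mathrm{sd}(\mu_0,\mu_1)\le1/4$, contrary to the promise. This proves the claim.

The algorithm finds such a triple by exhaustive search. It draws $2^{O(k)}n^2$ samples and keeps those with pattern $y$ on $N_v$. By Chernoff bounds, with probability at least $0.9$ the frequency of $v=a$ among them is within $p/(20n)$ of its true conditional probability. The algorithm outputs the $b$ for which $\pi_b(v,a,y)$ is nearer to this frequency. This proves Theorem 4. □

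**Algorithm for DIST.** We use two known results.

- Let $T\subseteq\{0,1\}^r$ be recognized by a given circuit. For constant $\eta>0$, one can estimate $|T|$ within a factor $1\pm\eta$, with exponentially small error probability, in randomized polynomial time with one round of parallel NP queries [19]. The queries ask whether a Cartesian power of $T$ has an element that hashes to zero, for all hash lengths at once. One further query tests whether $T$ is empty.
- A language decided in polynomial time with a constant number of rounds of parallel NP queries is in $\mathrm P^{\mathrm{NP}}_{\|}$ [20].

Scale the weights to integers. Let $T_b$ be the set of tuples $(x,(j_e)_e)$ with $x\in\Sigma^n$ and $1\le j_e\le w_e(x)$ for each edge $e$ of $M_b$. For $a\in\Sigma^V$, let $T_b(a)$ be the subset in which $x$ agrees with $a$. Then $\mu_b(a)=|T_b(a)|/|T_b|$. Fix a small constant $\eta$.

In the first round, estimate $|T_0|$ and $|T_1|$. Choose a power of two $R$ with $|T_0|/\eta\le R\le4|T_0|/\eta$.

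In the second round, choose a pairwise independent hash function with $R$ values. Ask whether at least one element of $T_0$ hashes to zero, and whether at least two do. For each bit position, also ask whether some such element has a 1 there. If exactly one element hashes to zero, these answers identify it.

Each element of $T_0$ is the only one to hash to zero with probability between $(1-\eta)/R$ and $1/R$. So a trial succeeds with constant probability, and a successful trial is within distance $\eta$ of uniform on $T_0$. Parallel trials therefore give any desired constant number of independent samples $a$, each within distance $\eta$ of $\mu_0$.

In the third round, estimate $|T_0(a)|$ and $|T_1(a)|$ for these samples, and use the identity
$$\mathrm{sd}(\mu_0,\mu_1)=\mathbb E_{a\sim\mu_0}\max\Bigl\{0,\ 1-\frac{\mu_1(a)}{\mu_0(a)}\Bigr\}.$$
The quantity being averaged lies in $[0,1]$, and the counting errors change it by $O(\eta)$. For small $\eta$ and a large constant number of samples, the empirical average is within $1/10$ of the distance with probability at least $0.9$. Accept if it is below $1/2$.

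With its random string treated as part of the input, this computation is deterministic and makes three rounds of parallel NP queries. By [20], one round suffices. This proves Theorem 5. □
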